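# Worst-Case Maximal Leakage Rates of Relay Channels and Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal leakage measures how much an observation helps an adversary guess functions of a secret. Known bounds for networks can be loose when some outputs are hidden from the adversary but processed further inside the network. We determine the worst-case leakage rate, over all processing and all secret alphabets, for every network of independent finite-alphabet channels in which each node's hidden output determines either its action or its public output. The rate is a single-letter max-min over cuts. The theorem has two main consequences. First, it gives the maximal leakage rate of every discrete memoryless relay channel. Second, it bounds the leakage of every finite Bayesian network by a minimum fractional cut weighted by Rényi capacities. For every graph and every choice of channels, this bound is asymptotically attained when nodes may process long blocks and the secret alphabet may grow.

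## I. Introduction

A system that handles a secret $M$ usually releases only some of the values it computes. The other values stay hidden, but they influence what is released later. How much can an adversary learn from such a system? We study this question for the maximal leakage of Issa, Wagner, and Kamath [2]. For a secret with full support and an observation $Y$, it equals

$$
\mathcal L(M\to Y)=\log\tau_{\max}(P_{Y|M}),\qquad \tau_{\max}(P_{Y|M})\triangleq\sum_y\max_m P_{Y|M}(y|m). \tag{1}
$$

The leakage exponent $\tau_{\max}$ is the largest factor by which $Y$ can raise the probability of guessing a randomized function of $M$.

Makur and Singh [1] asked how to bound (1) over a Bayesian network using its graph and its individual channels. They obtained a recursive bound for channels that admit certain minimal couplings, with adaptive data analysis as one motivation. Their work leaves open what the best possible bound is.

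The difficulty already appears with one adaptive agent. Suppose that in each round an analyst selects a mechanism, which is applied to the data and produces a public output and a hidden output. The analyst uses earlier hidden outputs to select later mechanisms. This system is a relay channel, with the analyst as the relay and the adversary as the receiver. No single-letter formula is known for the Shannon capacity of the general relay channel [7], [8]. We show that its maximal leakage rate has one.

*Main Contributions:* All channels below have finite alphabets and independent noise, and the size of the secret is unrestricted.

1. We prove a max-flow min-cut theorem for maximal leakage (Theorem 1). It allows cycles and feedback. Its one further hypothesis, *transparency*, is that each node's hidden output determines either its action or its public output. The upper bound holds at every blocklength with no error term.
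2. We obtain the maximal leakage rate of every discrete memoryless relay channel as the value of a concave maximization (Theorem 2).
3. We bound the leakage of every Bayesian network by a fractional cut of Rényi capacities (Theorem 3). No coupling condition is needed, and the bound is asymptotically tight under block processing.

### A. Related Literature

Data processing and composition inequalities for maximal leakage appear in [2], [4], [5]. The bounds of [1] refine composition using the couplings of [3], and they parallel the percolation bounds of Polyanskiy and Wu [6].

For one channel, Arimoto [9] and Dueck and Körner [10] determined the exponent of correct decoding above capacity. At high rates, this exponent is the rate minus the maximal leakage. For networks, Fong and Tan [11] and Kosut and Kliewer [12] proved strong converses at rates above the cut-set bound.

The closest earlier result is Watanabe's strong converse exponent for Wyner–Ziv coding [13]. When the relay has a separate noiseless link to the receiver, maximizing leakage is a Wyner–Ziv problem with an exponential payoff, and that case of Theorem 2 is essentially a Legendre transform of his formula. Our upper bound adapts his combination of a change of measure (see also [14]) with the Csiszár sum identity. El Gamal, Gohari, and Nair [8] used the same kind of auxiliary variable to bound relay capacity. The steps added here are to replace these auxiliary variables by function-valued inputs, and to merge the variables belonging to different cuts into one distribution.

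Our lower bound combines decode-forward coding [7], the distinguishability argument of network coding [15], [16], and a change of channel as in [10]. For a chain, the upper bound in Theorem 3 also follows from Pietsch's composition theorem for $p$-summing operators [17]. Junge and Palazuelos [18] developed the connection between those operators and channel capacity.

## II. Background and Preliminaries

All alphabets are finite, and logarithms are natural except in Example 1. We write $[n]=\{1,\dots,n\}$, $y^t=(y_1,\dots,y_t)$, and $y_s^t=(y_s,\dots,y_t)$. For $1<\alpha<\infty$, the Rényi capacity of a channel $W(z|\xi)$ is

$$
C_\alpha(W)\triangleq\inf_q\max_\xi\frac1{\alpha-1}\log\sum_z W(z|\xi)^\alpha q(z)^{1-\alpha},
$$

where $q$ ranges over positive probability mass functions (PMFs). It is nondecreasing in $\alpha$. Its limits are the Shannon capacity $C_1(W)$ and $C_\infty(W)=\log\tau_{\max}(W)$ [19].

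We use Sion's minimax theorem in the following form. If a continuous function is concave in one variable over a compact convex set and convex in another over a convex set, then the maximum over the first variable and the infimum over the second can be exchanged.

*Networks with Hidden Outputs:* Let $\mathsf V$ be the node set of a finite directed graph, with cycles and loops allowed, and let $N=|\mathsf V|$. Node $v$ has parents $\mathrm{pa}(v)$ and a channel $W_v(y,z|x,a)$. We call $x\in\mathcal X_v$ the *data input*, $a\in\mathcal A_v$ the *action*, $y\in\mathcal Y_v$ the *public output*, and $z\in\mathcal Z_v$ the *hidden output*. Any of these alphabets may be a singleton.

An *$n$-use protocol* has a secret $M$ with full support on some finite set. It also has a fixed schedule $v(1),\dots,v(T)$, where $T=nN$ and each node occurs $n$ times. At step $t$:

- $X_t$ is a function of $(M,Y^{t-1},Z^{t-1})$.
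- $A_t$ is a function of $(Z_s: s<t,\ v(s)\in\mathrm{pa}(v(t)))$.
- Given the secret and the past, $(Y_t,Z_t)$ has PMF $W_{v(t)}(\cdot,\cdot|X_t,A_t)$.

Thus each protocol is a Bayesian network when unrolled in time. The quantity of interest is

$$
\mathcal L_n\triangleq\sup\ \mathcal L(M\to Y^T),
$$

where the supremum is over all $n$-use protocols. The functions may also depend on a random seed independent of $M$. This does not change $\mathcal L_n$, because $\tau_{\max}$ is convex.

A node is *transparent* if there is a function $\psi$ such that either $a=\psi(z)$ throughout the support of $W_v$, or $y=\psi(z)$ throughout that support. For instance, a node is transparent if it has no public output, if its two outputs coincide, or if it reports its action to its children.

*A Coupling of Data Inputs:* We need the following form of the functional representation lemma [20].

**Lemma 1** (Function-Valued Coupling). *For any finite random variables $(R,X,Y,Z)$, there is a jointly distributed random function $F:\mathcal Y\to\mathcal X$ such that $X=F(Y)$ and*

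$$
H(Z|R,X,Y)=H(Z|R,F,Y), \tag{2}
$$

$$
H(Y|R)-H(Z|R)+H(Z|R,X,Y)\le H(Y|R,F,Z). \tag{3}
$$

*Proof.* Given $(R,X,Y,Z)=(r,x,y,z)$, set $F(y)=x$. For each $y'\ne y$, draw $F(y')$ independently from $P_{X|R=r,Y=y'}$, where undefined conditional PMFs are fixed arbitrarily. Then $F$ is independent of $Z$ given $(R,X,Y)$, which gives (2).

Given $(R,Y)=(r,y)$, the law of $F$ is $\prod_{y'}P_{X|R=r,Y=y'}$, which does not depend on $y$. Hence $H(Y|R)=H(Y|R,F)$, and the left side of (3) equals $H(Y,Z|R,F)-H(Z|R)$. Now use $H(Z|R)\ge H(Z|R,F)$. ∎

## III. Max-Flow Min-Cut Theorem for Maximal Leakage

In this section, we determine $\lim_n\mathcal L_n/n$. In (1), the maximizing secret is selected after the output is known. A data input can therefore depend on the public output that it produces. We record this dependence by replacing the data input with a function of the public output.

Let $\mathcal F_v$ be the set of functions $\mathcal Y_v\to\mathcal X_v$. Let $\mathcal Q_v$ be the set of PMFs of $(A,F,Y,Z)$ on $\mathcal A_v\times\mathcal F_v\times\mathcal Y_v\times\mathcal Z_v$ that are supported where $W_v(y,z|f(y),a)>0$. For $Q_v\in\mathcal Q_v$, define

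$$
D_v\triangleq-H(Y,Z|A,F)-\mathbb E\log W_v(Y,Z|F(Y),A).
$$

This has the form of a conditional divergence. It can be negative, since $W_v(y,z|f(y),a)$ need not sum to one over $(y,z)$.

A *cut* is any set $S\subseteq\mathsf V$, viewed as the nodes on the adversary's side. For $O\in\{Y,Z\}$, define under $Q_v$

$$
c_v^S(O)\triangleq\begin{cases}I(F;O|A),&\mathrm{pa}(v)\subseteq S,\\ I(A,F;O),&\text{otherwise.}\end{cases}
$$

For $Q=(Q_v)\in\prod_v\mathcal Q_v$, let $\mathrm{cut}_S(Q)\triangleq\sum_{v\in S}c_v^S(Z)+\sum_{v\notin S}c_v^S(Y)$. Finally, set

$$
\Lambda\triangleq\max_Q\Big[\min_{S\subseteq\mathsf V}\mathrm{cut}_S(Q)-\sum_vD_v\Big]. \tag{4}
$$

**Theorem 1** (Leakage Rate of a Network). *Suppose that every node is transparent. Then $\mathcal L_n\le n\Lambda$ for every $n\ge1$, and*

$$
\mathcal L_n\ge n\Lambda-O(\sqrt{n\log n}),
$$

*where the implied constant depends only on the network. The lower bound is achieved by deterministic protocols whose secret is the array of data inputs.*

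The program (4) is concave. To see this, let $(O,\bar O)=(Z,Y)$ if $v\in S$ and $(O,\bar O)=(Y,Z)$ otherwise. Let $A^S=A$ if $\mathrm{pa}(v)\subseteq S$, and let $A^S$ be constant otherwise. Node $v$ then contributes

$$
\begin{aligned}
J_v^S(Q_v)&\triangleq c_v^S(O)-D_v\\
&=H(O|A^S)+H(\bar O|A,F,O)+\mathbb E\log W_v(Y,Z|F(Y),A),
\end{aligned} \tag{5}
$$

and conditional entropy is concave in the joint PMF. The minimax theorem gives

$$
\Lambda=\min_\mu\sum_v\max_{Q_v\in\mathcal Q_v}\mathbb E_{S\sim\mu}\,J_v^S(Q_v), \tag{6}
$$

where $\mu$ ranges over PMFs on cuts. We prove the upper bound here. The lower bound is proved in Appendix A.

*Proof of the upper bound.* Fix a deterministic protocol, and let $\tau=\tau_{\max}(P_{Y^T|M})$.

*Step 1: Change of measure.* Let $\hat m(y^T)$ be a maximizing secret in (1). Then

$$
\tilde P(y^T,z^T)\triangleq\tau^{-1}P_{Y^T,Z^T|M}\big(y^T,z^T\,\big|\,\hat m(y^T)\big)
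$$

is a PMF. In the rest of the proof, $(Y^T,Z^T)\sim\tilde P$, and $X_t,A_t$ are computed by the protocol with secret $\hat m(Y^T)$. In particular, $X_t$ and $A_t$ are functions of $(Y^T,Z^{t-1})$. Put

$$
h_t=H(Z_t|Y^T,Z^{t-1}),\qquad w_t=\mathbb E\log W_{v(t)}(Y_t,Z_t|X_t,A_t).
$$

Taking the expectation of $\log\tilde P$ gives

$$
\log\tau=H(Y^T,Z^T)+\sum_tw_t=H(Y^T)+\sum_t(h_t+w_t). \tag{7}
$$

*Step 2: One cut.* Fix $S$. Let $O_t=Z_t$ if $v(t)\in S$ and $O_t=Y_t$ otherwise. Define

$$
U_t=(O^{t-1},Y_{t+1}^T),\qquad \Delta_t^S=H(Y_t|U_t)-H(O_t|U_t).
$$

Since $\Delta_t^S=H(O^{t-1},Y_t^T)-H(O^t,Y_{t+1}^T)$, these terms sum to $H(Y^T)-H(O^T)$. If $\mathrm{pa}(v(t))\subseteq S$, then $A_t$ is a function of $O^{t-1}$. Hence $H(O^T)\le\sum_tH(O_t|A_t^S)$, and (7) yields

$$
\log\tau\le\sum_t\big[H(O_t|A_t^S)+w_t+h_t+\Delta_t^S\big]. \tag{8}
$$

Note that $\Delta_t^S=0$ when $v(t)\notin S$.

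*Step 3: Function-valued inputs.* Apply Lemma 1 to $(R_t,X_t,Y_t,Z_t)$ with $R_t=(U_t,A_t)$. Let $Q_t^S\in\mathcal Q_{v(t)}$ be the resulting law of $(A_t,F,Y_t,Z_t)$. The triple $(R_t,X_t,Y_t)$ is a function of $(Y^T,Z^{t-1})$, so $h_t\le H(Z_t|R_t,X_t,Y_t)$. By (2),

$$
h_t\le H_{Q_t^S}(Z|A,F,Y)\qquad\text{for every }S. \tag{9}
$$

Now suppose that $v(t)\in S$. By transparency, $Z_t$ determines $A_t$ or $Y_t$. In either case $I(A_t;Y_t|U_t)\le I(A_t;Z_t|U_t)$, which is equivalent to

$$
\Delta_t^S\le H(Y_t|R_t)-H(Z_t|R_t).
$$

By (3),

$$
h_t+\Delta_t^S\le H_{Q_t^S}(Y|A,F,Z)\qquad\text{for every }S\ni v(t). \tag{10}
$$

*Step 4: Merging the cuts.* Let $\mu$ attain the minimum in (6). Let $Q_t$ be the average of $Q_t^S$ under $\mu$ conditioned on $v(t)\in S$. If that event has probability zero, take $Q_t=Q_t^\varnothing$.

The law of $(A,F(Y),Y,Z)$ under $Q_t^S$ does not depend on $S$. So for every $S$, the terms $H(O_t|A_t^S)$ and $w_t$ can be evaluated under $Q_t$. By concavity, (9) and (10) give

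$$
h_t\le H_{Q_t}(Z|A,F,Y),
$$

$$
\mathbb E_\mu\big[\mathbf 1_{\{v(t)\in S\}}(h_t+\Delta_t^S)\big]\le\mu(v(t)\in S)\,H_{Q_t}(Y|A,F,Z).
$$

Average (8) over $\mu$. Use the first inequality for cuts that omit $v(t)$, and the second for cuts that contain it. By (5),

$$
\log\tau\le\sum_t\mathbb E_\mu\,J_{v(t)}^S(Q_t).
$$

Each node occurs $n$ times, so the right side is at most $n\Lambda$ by (6). ∎

## IV. Maximal Leakage of the Relay Channel

In this section, we consider an arbitrary discrete memoryless relay channel $W(y,z|x,a)$. In round $t$, the sender chooses $X_t$ from the secret, and the relay chooses $A_t$ from $Z^{t-1}$. The adversary observes $Y^n$. Let $\mathcal L_n(W)$ be the largest possible value of $\mathcal L(M\to Y^n)$.

**Theorem 2** (Leakage Rate of the Relay Channel). *For every discrete memoryless relay channel, $\mathcal L_n(W)/n$ converges to*

$$
\begin{aligned}
\Lambda(W)=\max\Big[&\mathbb E\log W(Y,Z|F(Y),A)\\
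&+\min\big\{H(Y)+H(Z|A,F,Y),\ H(Z|A)+H(Y|A,F,Z)\big\}\Big],
\end{aligned} \tag{11}
$$

*where the maximum is over all PMFs of $(A,F,Y,Z)$, with $F$ a random function $\mathcal Y\to\mathcal X$ and $\log0=-\infty$. Moreover, $\mathcal L_n(W)\le n\Lambda(W)$ for every $n$, even if the sender sees all past outputs.*

*Proof.* Use one node with a loop, and take its hidden output to be $(Z,A)$. The relay already knows its past actions, so this gives it no new information. The node is transparent. Apply Theorem 1 and evaluate (5) at the two cuts. ∎

By (4), we can also write (11) as

$$
\Lambda(W)=\max\big[\min\{I(A,F;Y),\ I(F;Z|A)\}-D\big].
$$

The minimum is the decode-forward rate of [7] with $F$ in place of $X$. In this sense, decode-forward is optimal for maximal leakage on every relay channel.

Theorem 2 also has a coding interpretation. With $\lceil e^{nR}\rceil$ equiprobable messages, maximum likelihood decoding succeeds with probability $\tau_{\max}(P_{Y^n|M})/\lceil e^{nR}\rceil$. When $R\ge\log|\mathcal X|$, the codebook can contain every input sequence. At these rates, the optimal exponent of correct decoding is therefore exactly $R-\Lambda(W)$.

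*Example 1:* We measure information in bits. Let $x$ and $a$ be bits. In each round, draw independent uniform bits $Z_0,Z_1,\Theta$, and set

$$
Z=(Z_0,Z_1),\qquad \tilde X=x\oplus Z_\Theta,\qquad Y=(\Theta,\tilde X,a).
$$

The data bit is masked by one of two keys. The relay knows both keys, does not know which was used, and can publish one bit per round.

A nonadaptive relay leaks nothing. Publishing $Z_0$ in the next round gives the rate $\log_2(3/2)\approx0.585$. The usual composition bound, applied to the full transcript $(Y,Z)$, gives the upper bound $1$. We show that the exact rate is

$$
\Lambda(W)=\max_{0\le p\le1}\min\{h(p),p\}\approx0.773,
$$

where $h$ is the binary entropy function.

For a PMF in (11) with finite objective, $\mathbb E\log_2W=-3$. Define $G=(G_0,G_1)$ by $G_\theta=F(\theta,\tilde X,A)\oplus\tilde X$, and let $p=\mathbb P(G=Z)$. The support constraint forces $G_\Theta=Z_\Theta$. Hence $Z$ is determined by $(A,F,Y)$ and the indicator of $\{G=Z\}$. Also, $\Theta$ is determined by $(G,Z)$ when $G\ne Z$. It follows that

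$$
H(Y)+H(Z|A,F,Y)\le3+h(p),\qquad H(Z|A)+H(Y|A,F,Z)\le2+1+p.
$$

To attain both bounds, take $A,G,\Theta,\tilde X$ independent and uniform, and let $F(\theta,\tilde x,a)=\tilde x\oplus G_\theta$. Set $Z_\Theta=G_\Theta$, and independently set $Z_{1-\Theta}=G_{1-\Theta}$ with probability $p$.

## V. Bounds over Bayesian Networks

In this section, we return to the setting of [1]. Consider a finite directed acyclic graph with a parentless source $M$ and a set $V$ of observed non-source nodes. Assign a channel $W_v$ to each non-source node $v$.

We say that a Bayesian network on this graph is *built from* $(W_v)$ if each $P_{v|\mathrm{pa}(v)}$ is an arbitrary kernel followed by $W_v$. The alphabet of $M$ is arbitrary. Every Bayesian network is built from its own conditional distributions.

A *fractional cut* assigns a weight $\lambda_v\in[0,1]$ to each non-source node so that every directed path from $M$ to $V$ has total weight at least one. With $1/0=\infty$, define

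$$
\Phi\triangleq\min_{\text{fractional cuts }\lambda}\ \sum_v\lambda_v\,C_{1/(1-\lambda_v)}(W_v). \tag{12}
$$

**Theorem 3** (Rényi Min-Cut Theorem). *For every $n\ge1$, every Bayesian network built from $(W_v^{\otimes n})$ satisfies*

$$
\mathcal L(M\to V)\le n\Phi.
$$

*There are such networks, with source alphabets that grow with $n$, for which $\mathcal L(M\to V)\ge n\Phi-O(\sqrt{n\log n})$.*

The proof is given in Appendix B. The case $n=1$ bounds the leakage of any finite Bayesian network. Weights in $\{0,1\}$ give the usual cut-set bound, which adds the maximal leakages across a cut. Fractional weights lower the Rényi order, and so account for noise in successive stages.

Theorem 3 also identifies $\Phi$ as the best additive bound. Suppose that a quantity $\mathsf B((W_v))$ bounds the leakage of all networks built from $(W_v)$, for every choice of channels. If $\mathsf B((W_v^{\otimes n}))\le n\,\mathsf B((W_v))$ for all $n$, then $\mathsf B\ge\Phi$. Nonadditive bounds, such as those based on Doeblin coefficients, can still be smaller for a particular network.

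**Corollary 1** (Leakage of Deep Networks). *Consider a Bayesian network built from $(W_v)$ in which every path from $M$ to $V$ has at least $k\ge2$ non-source nodes. Then*

$$
\mathcal L(M\to V)\le\frac1k\sum_vC_{k/(k-1)}(W_v).
$$

*Suppose also that each $W_v$ is $\epsilon_v$-locally differentially private, meaning that $W_v(z|\xi)\le e^{\epsilon_v}W_v(z|\xi')$ for all $z,\xi,\xi'$. Then*

$$
\mathcal L(M\to V)\le\frac1{8(k-1)}\sum_v\epsilon_v^2. \tag{13}
$$

The proof is given in Appendix C.

### A. Application to Simple Networks

*Example 2:* The first example in [1] has edges $M\to v_1$, $M\to v_2$, $v_1\to v_2$, and $v_2\to v_3$, with $V=\{v_1,v_3\}$. Give each node $n$ copies of the binary symmetric channel with crossover probability $1/4$. The fractional cut $(1,\frac12,\frac12)$ gives

$$
\tau_{\max}(P_{V|M})\le e^{n(C_\infty+C_2)}=\Big(\frac32\cdot\frac54\Big)^n=\Big(\frac{15}8\Big)^n.
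$$

Equality is possible for every $n$. Send one $n$-bit half of the secret through $v_1$, and send the other half through $v_2$ and then $v_3$. For this network, the coupling hypothesis of [1, Corollary 1] fails, and the right side of that bound is $(9/4)^n-o(1)$.

*Example 3:* Consider a chain of $k$ copies of a channel $W$, with only the last output observed. The function $\lambda\mapsto\lambda C_{1/(1-\lambda)}(W)$ is convex and nondecreasing by (19) below. Equal weights are therefore optimal, and

$$
\Phi=C_{k/(k-1)}(W).
$$

The worst-case rate is the maximal leakage for one stage and the order-two capacity for two stages. It decreases to the Shannon capacity as $k\to\infty$.

Now let $W$ be binary randomized response with parameter $\epsilon$. Viewing each channel use as a node gives $k$ fully connected layers of $n$ private nodes. For fixed $k\ge2$,

$$
C_{k/(k-1)}(W)=\frac{k\epsilon^2}{8(k-1)}+O(\epsilon^4).
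$$

Letting $n\to\infty$ and then $\epsilon\to0$ shows that the constant in (13) is optimal. In contrast, one layer can leak $n\log(1+\tanh(\epsilon/2))\approx n\epsilon/2$. A second layer thus changes the dependence on $\epsilon$ from linear to quadratic.

## VI. Conclusion and Future Directions

We determined the worst-case maximal leakage rate of finite-alphabet networks of transparent nodes. This gave the leakage rate of the general discrete memoryless relay channel and the best additive bound over Bayesian networks.

Three questions remain. First, our lower bounds use secrets of unrestricted size, so they do not determine the Shannon capacity of the relay channel. It would be useful to find the smallest secret rate at which (11) is attained. Second, our proofs do not cover nontransparent nodes or channels whose inputs are controlled by several separate relays. Third, we do not know the true order of $n\Lambda-\mathcal L_n$.

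## Appendix A: Proof of the Lower Bound in Theorem 1

For large $n$, use $B=\lfloor n/m\rfloor>N$ blocks of length $m=\lceil\sqrt{n\log n}\rceil$. The remaining uses can be appended with arbitrary inputs, since extra observations cannot reduce leakage.

*Step 1: Types.* Round each entry of a maximizer of (4) up or down to a multiple of $1/m$, keeping each total equal to one. This gives types $Q_v\in\mathcal Q_v$ and changes each entropy and expectation by $O(\log m/m)$. With $\rho=\min_S\mathrm{cut}_S(Q)$, we have

$$
\rho-\sum_vD_v\ge\Lambda-O(\log m/m). \tag{14}
$$

Call a tuple of length-$m$ sequences at node $v$ *typical* if its joint type equals the corresponding marginal of $Q_v$. Let $\kappa=(m+1)^d$, where $d=\max_v|\mathcal A_v||\mathcal F_v||\mathcal Y_v||\mathcal Z_v|$.

The number of typical extensions of a typical tuple does not depend on the tuple. It lies between $\kappa^{-1}e^{mH}$ and $e^{mH}$, where $H$ is the corresponding conditional entropy [21, Lemma 2.5]. For $O\in\{Y,Z\}$, this has two consequences.

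- **(T1)** Fix a typical $\mathbf o$. A uniformly random typical pair $(\mathbf a,\mathbf f)$ is jointly typical with $\mathbf o$ with probability at most $\kappa e^{-mI(A,F;O)}$.
- **(T2)** Fix a typical $(\mathbf a,\mathbf o)$. A uniformly random typical extension $\mathbf f$ of $\mathbf a$ is jointly typical with $(\mathbf a,\mathbf o)$ with probability at most $\kappa e^{-mI(F;O|A)}$.

*Step 2: A random code.* Put $\Gamma=12\kappa NB$. With information quantities evaluated under $Q_v$, define

$$
L_v=\big\lceil e^{mI(A;Z)}/\Gamma\big\rceil,\qquad K_v=\big\lceil e^{mI(F;Z|A)}/\Gamma\big\rceil,
$$

$$
\delta=\min\big\{1,(3\Gamma^2)^Ne^{-m\rho}\big\},\qquad \Omega=\Big\lceil\frac{\delta^{-(B-N)}}{4(B+1)^N}\Big\rceil.
$$

We call the elements of $[\Omega]$ *labels*, and the elements of $[L_v]\times[K_v]$ *index pairs* of $v$. For every node $v$ and block $b$, generate the following three objects, all independently.

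- A codebook. For each $i\in[L_v]$, draw an independent uniform typical $\mathbf a(i)$. For each $j\in[K_v]$, draw a conditionally independent uniform typical extension $\mathbf f(i,j)$ of $\mathbf a(i)$.
- A uniformly random function from $[\Omega]$ to $[K_v]$.
- A uniformly random function into $[L_v]$, whose argument is a list of index pairs for the parents of $v$ in blocks $1,\dots,b-1$.

A label $\omega$ determines an index pair $(i,j)$ at every node and block, by recursion on $b$. The first random function gives $j$ from $\omega$. The second gives $i$ from the earlier index pairs of the parents. The associated *codeword* is $(\mathbf a(i),\mathbf f(i,j))$. The index pairs are independent of the codebooks.

Let $\mathcal T_\omega$ be the set of arrays $(\mathbf y,\mathbf z)$ in which every $(\mathbf y_{v,b},\mathbf z_{v,b})$ is a typical extension of the codeword of $\omega$. Its size $\sigma$ depends on neither the code nor $\omega$, and

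$$
\sigma\ge\kappa^{-NB}\exp\Big(mB\sum_vH_{Q_v}(Y,Z|A,F)\Big). \tag{15}
$$

Let $\mathcal G_\omega\subseteq\mathcal T_\omega$ consist of the arrays with the following two properties.

- **(G1)** At every $(v,b)$, the index pair of $\omega$ is the only pair whose codeword is jointly typical with $\mathbf z_{v,b}$.
- **(G2)** The label $\omega$ is the only label whose codewords are jointly typical with $\mathbf y_{v,b}$ at every $(v,b)$.

Fix $\omega$, draw the code, and draw $(\mathbf y,\mathbf z)$ uniformly from $\mathcal T_\omega$. We show that each property fails with probability at most $1/4$.

*Step 3: Property (G1).* By (T1) and (T2), failure at a given $(v,b)$ has probability at most

$$
(K_v-1)\kappa e^{-mI(F;Z|A)}+(L_v-1)K_v\,\kappa e^{-mI(A,F;Z)}\le\frac{3\kappa}\Gamma=\frac1{4NB}.
$$

Here we used $K_v\le2e^{mI(F;Z|A)}$. A union bound over $(v,b)$ gives the claim.

*Step 4: Property (G2).* Fix $\omega'\ne\omega$. Let $S_b$ be the set of nodes at which the two labels have the same index pairs in all of the blocks $1,\dots,b$. Thus $\mathsf V=S_0\supseteq S_1\supseteq\dots\supseteq S_B$. Let $E_b$ be the event that the block-$b$ codeword of $\omega'$ is jointly typical with $\mathbf y_{v,b}$ at every node.

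Condition on all random objects from earlier blocks, and write $S=S_{b-1}$. In block $b$, different nodes are conditionally independent. At node $v$, the two $j$-indices are independent and uniform. The two $i$-indices are equal if $\mathrm{pa}(v)\subseteq S$, and are independent and uniform otherwise. Hence the two index pairs coincide with probability $1/K_v$ in the first case and $1/(K_vL_v)$ in the second. In both cases this probability is at most

$$
\Gamma^2e^{-mc_v^S(Z)}. \tag{16}
$$

Next consider the probability that the codeword of $\omega'$ is jointly typical with $\mathbf y_{v,b}$. If $\mathrm{pa}(v)\subseteq S$, it is at most $1/K_v+\kappa e^{-mI(F;Y|A)}$ by (T2). Otherwise, (T1) and (T2) bound it by

$$
\frac1{K_vL_v}+\frac{\kappa e^{-mI(F;Y|A)}}{L_v}+\kappa e^{-mI(A,F;Y)}.
$$

Transparency gives $I(A;Z)\ge I(A;Y)$, so $1/L_v\le\Gamma e^{-mI(A;Y)}$. In both cases, the probability is therefore at most

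$$
3\Gamma^2\exp\big(-m\min\{c_v^S(Y),c_v^S(Z)\}\big). \tag{17}
$$

We bound the conditional probability of $E_b\cap\{S_b=S\}$ by using (16) for $v\in S$ and (17) for $v\notin S$. Let

$$
S'=S\cup\{v:c_v^S(Z)<c_v^S(Y)\}.
$$

Enlarging $S$ cannot increase $c_v^S(Y)$ or $c_v^S(Z)$, so

$$
\sum_{v\in S}c_v^S(Z)+\sum_{v\notin S}\min\{c_v^S(Y),c_v^S(Z)\}\ge\mathrm{cut}_{S'}(Q)\ge\rho.
$$

The conditional probability of $E_b\cap\{S_b=S_{b-1}\}$ is thus at most $\delta$.

There are at most $(B+1)^N$ possible sequences $(S_b)$, and each has at least $B-N$ steps with $S_b=S_{b-1}$. Consequently,

$$
\mathbb P\Big(\bigcap_bE_b\Big)\le(B+1)^N\delta^{B-N}.
$$

A union bound over the $\Omega-1$ other labels shows that (G2) fails with probability at most $1/4$. By Steps 3 and 4, we can fix a code such that

$$
\sum_\omega|\mathcal G_\omega|\ge\Omega\sigma/2. \tag{18}
$$

*Step 5: The protocol.* Let the secret be the entire array $\mathbf x$ of data inputs, and run the blocks in order. Before block $b$, node $v$ decodes its parents' earlier index pairs from their hidden outputs by joint typicality. It uses a default pair whenever there is no unique answer. It then applies its second random function to obtain $i$, and plays $\mathbf a(i)$.

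Suppose that $(\mathbf y,\mathbf z)\in\mathcal G_\omega$. By (G2), $\mathbf y$ determines $\omega$. Define the secret $\mathbf x(\mathbf y)$ by applying the functions in the codewords of $\omega$ to $\mathbf y$, letter by letter. By (G1), the actions taken along $\mathbf z$ are those in the codewords of $\omega$. Every block at node $v$ has type $Q_v$, so

$$
P\big(\mathbf y,\mathbf z\,\big|\,M=\mathbf x(\mathbf y)\big)=\exp\Big(mB\sum_v\mathbb E_{Q_v}\log W_v(Y,Z|F(Y),A)\Big).
$$

The sets $\mathcal G_\omega$ are disjoint, and $\mathbf x(\mathbf y)$ does not depend on $\mathbf z$. By (1), the leakage exponent is at least the sum of these probabilities over $\bigcup_\omega\mathcal G_\omega$. Using (15) and (18),

$$
\begin{aligned}
\mathcal L_n&\ge\log(\Omega/2)-NB\log\kappa-mB\sum_vD_v\\
&\ge mB\Big(\rho-\sum_vD_v\Big)-O(m+B\log n).
\end{aligned}
$$

By (14) and $n-m\le mB\le n$, this is at least $n\Lambda-O(\sqrt{n\log n})$. ∎

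## Appendix B: Proof of Theorem 3

*Step 1: A variational identity.* For a channel $W(z|\xi)$ and $\lambda\in[0,1]$, we use the standard identity (cf. [19])

$$
\max_Q\big[\lambda I(\xi;Z)+H(Z|\xi)+\mathbb E\log W(Z|\xi)\big]=\lambda\,C_{1/(1-\lambda)}(W), \tag{19}
$$

where $Q$ ranges over PMFs of $(\xi,Z)$ supported where $W>0$. We include its short proof. Since $H(Z)=\inf_q\mathbb E[-\log q(Z)]$, the left side equals

$$
\max_Q\inf_q\big[(1-\lambda)H(Z|\xi)+\mathbb E\log W(Z|\xi)-\lambda\,\mathbb E\log q(Z)\big].
$$

The bracket is concave in $Q$ and convex in $q$, so the two optimizations can be exchanged. For $\lambda<1$ and $\alpha=1/(1-\lambda)$, the Gibbs variational principle evaluates the maximum over $Q$ as

$$
(1-\lambda)\max_\xi\log\sum_zW(z|\xi)^\alpha q(z)^{1-\alpha}.
$$

Since $(1-\lambda)(\alpha-1)=\lambda$, this proves (19) for $\lambda<1$. For $\lambda=1$, the maximum is $\max_{\xi,z}\log(W(z|\xi)/q(z))$, whose infimum over $q$ is $\log\tau_{\max}(W)$.

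*Step 2: Reduction to Theorem 1.* Delete the source from the graph. At a child of the source, treat the input of $W_v$ as a data input and make the action trivial. At every other node, treat the input as an action and make the data input trivial. The hidden output is the output of $W_v$. The public output is a copy of it if $v\in V$, and is trivial otherwise. Every node is transparent.

A Bayesian network built from $(W_v^{\otimes n})$ is a randomized $n$-use protocol with a topological schedule. Conversely, in the protocol of Appendix A, each node's input sequence is a function of its parents in the original graph. That protocol therefore defines a Bayesian network built from $(W_v^{\otimes n})$. It remains to prove that $\Lambda=\Phi$.

*Step 3: Evaluating the cuts.* A node of $V$ has $Y=Z$, so adding it to $S$ cannot increase $\mathrm{cut}_S(Q)$. We may thus restrict (4) and (6) to cuts $S\supseteq V$. Let $\partial S$ be the set of nodes of $S$ that have a parent outside $S$ in the original graph, where the source counts as outside $S$. For these cuts,

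$$
\mathrm{cut}_S(Q)=\sum_{v\in\partial S}I_{Q_v}(A,F;Z).
$$

Given $\mu$, put $\lambda_v=\mu(v\in\partial S)$. The contribution of $v$ to (6) is

$$
\max_{Q_v}\big[\lambda_vI(A,F;Z)-D_v\big].
$$

If $v$ is an observed child of the source, then $\lambda_v=1$. Its contribution is $\max[H(Y)+\mathbb E\log W_v(Y|F(Y))]$, which equals $C_\infty(W_v)$ by the Gibbs principle. At every other node, $(A,F)$ is simply an input symbol of $W_v$, so (19) applies. Therefore

$$
\Lambda=\min_\mu\sum_v\lambda_v\,C_{1/(1-\lambda_v)}(W_v),\qquad\lambda_v=\mu(v\in\partial S). \tag{20}
$$

*Step 4: Fractional cuts.* On any path from $M$ to $V$, the first node in $S$ belongs to $\partial S$. Hence the weights in (20) form a fractional cut, and $\Lambda\ge\Phi$.

Conversely, let $\lambda$ be a fractional cut. Let $\ell(v)$ be the least weight of a path from $M$ to $v$, including the weight of $v$. Set $\ell(M)=0$, and set $\ell(v)=\infty$ if there is no such path. Draw $r$ uniformly from $[0,1)$, and let $S=\{v:\ell(v)>r\}$. Then $S\supseteq V$.

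If $v\in\partial S$, then some parent $u$ satisfies

$$
\ell(u)\le r<\ell(v)\le\ell(u)+\lambda_v.
$$

Thus $r\in[\ell(v)-\lambda_v,\ell(v))$, which has probability at most $\lambda_v$. The function in (19) is nondecreasing in $\lambda$, so (20) gives $\Lambda\le\Phi$. ∎

## Appendix C: Proof of Corollary 1

The first bound is Theorem 3 with $n=1$ and $\lambda_v=1/k$. For the second, it suffices to show that an $\epsilon$-locally differentially private channel $W$ satisfies

$$
\lambda\,C_\alpha(W)\le(\alpha-1)\epsilon^2/8,\qquad\alpha=1/(1-\lambda)\in(1,\infty). \tag{21}
$$

We use a Hoeffding-type argument, as in the analysis of bounded-range mechanisms [22]. Discard outputs that never occur, so that $W>0$. Fix $Q$ in (19), and let $P$ be its input marginal. Define

$$
\phi_z(\xi)=\log\frac{W(z|\xi)}{(PW)(z)},\qquad \Psi_z(s)=\log\mathbb E_P\,e^{s\phi_z(\xi)}.
$$

Since $H(Z)\le-\mathbb E\log(PW)(Z)$, the objective in (19) is at most

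$$
\mathbb E\,\phi_Z(\xi)-\frac1\alpha I(\xi;Z)\le\frac1\alpha\max_z\Psi_z(\alpha).
$$

The last step applies the Gibbs principle conditionally on $Z$.

The values of $\phi_z$ lie in an interval of length $\epsilon$. Since $\Psi_z''$ is the variance of $\phi_z$ under a tilted PMF, $\Psi_z''\le\epsilon^2/4$. So $\Psi_z(s)-s(s-1)\epsilon^2/8$ is concave. It vanishes at $s=0$ and $s=1$, and is therefore nonpositive at $s=\alpha$. This proves (21). Taking $\alpha=k/(k-1)$ and summing over the nodes gives (13). ∎
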